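# When Density Weighting Becomes Impossible: Exact Local Limits on Power in High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased smoothed quantile regression weights all observations equally, although classical theory recommends weighting by the conditional error density. We determine how much any procedure can gain over it in the model of Yan, Wang and Zhang (2023). That model has Lipschitz conditional densities, sub-Gaussian covariates, an $s$-sparse coefficient vector and a row-sparse inverse smoothed Hessian. We assume fixed row sparsity, bandwidth $o(n^{-1/4})$, $\log p\le n^{1/4}$ and $s\le p^\alpha$ with $\alpha<1/2$. We work locally around a smooth reference law whose heteroscedasticity depends on finitely many covariates, the others being independent Gaussian.

The local minimax power for one coefficient is that of a Gaussian shift with one of three variances. For $s\log p\ll n^{2/5}$ it is the density-weighted Newey–Powell variance. For $n^{2/5}\ll s\log p\ll n^{1/2}$ it is exactly the unweighted sandwich variance, which can be larger by any factor. For $s\log p\gg n^{1/2}$ it is infinite. In the middle range a sample-split unweighted debiased test is therefore optimal, including the constant. There, no estimator with any other influence function of the usual conditionally centered form is locally uniformly root-$n$ consistent. The lower bounds hold even when the covariate law and the Hessian are known and the weights are known to any fixed uniform accuracy.

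**Keywords:** High-dimensional quantile regression, debiased method, heteroscedasticity, minimax power, semiparametric efficiency

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) is often chosen because the error distribution varies with the covariates. The ordinary estimator is then generally inefficient. In fixed dimension, the smallest asymptotic variance is obtained by weighting each observation by its conditional error density at zero (Newey and Powell, 1990; Zhao, 2001). The weights only need to be consistent, because the conditional quantile restriction makes every weighted estimating equation unbiased.

In high dimensions, inference usually proceeds by debiasing a penalized estimator (Zhang and Zhang, 2014; van de Geer et al., 2014). Zhao et al. (2014) and Bradic and Kolar (2017) developed this approach for quantile regression. Yan, Wang and Zhang (2023), henceforth YWZ, combined it with convolution smoothing (Fernandes et al., 2021; Tan et al., 2022). They allow general heteroscedasticity and assume that the inverse Hessian of the *unweighted* smoothed loss has sparse rows. For $s\lesssim\sqrt{\log(p\vee n)}$ they state a Bahadur representation, a coverage bound and a minimax power guarantee. The fixed-dimensional theory suggests that weighting should improve all three.

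Existing results do not say when it can. Belloni et al. (2019) attain the density-weighted variance when $s^3\log^3(pn)=o(n)$. They also assume approximately sparse models for neighboring quantiles and for a weighted projection. Sun and Xia (2025) obtain optimal rates for quantile inference, with a bias analysis that assumes $s\log p=o(n^{1/3})$. For linear models, Javanmard and Montanari (2014) bound the minimax power, and Janková and van de Geer (2018) extend the classical efficiency bound. Cai and Guo (2017) show that $s\log p\lesssim\sqrt n$ is needed for root-$n$ intervals when the design covariance is unknown, but not when it is known.

Robins and Ritov (1997) showed that semiparametric bounds can be out of reach with high-dimensional covariates. The closest work in spirit is that of Young and Shah (2024) on conditional mean models. They show that the nuisance functions in some influence functions cannot be estimated locally uniformly, and they optimize over the remaining estimating equations. We prove a bound on all tests and estimators, and locate the sparsity at which it starts to apply.

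Under the conditions of Section 3.1, our contributions are as follows.

1. We find the exact local minimax power in three sparsity ranges. For $n^{2/5}\ll s\log p\ll n^{1/2}$, root-$n$ inference is possible, but the efficiency bound is the sandwich variance. When the two variances differ, the classical power is attainable if and only if $s\log p=o(n^{2/5})$. We know of no earlier result of this kind for quantile regression.

2. In the middle range, the leading term of the YWZ Bahadur representation is unique among conditionally centered functions of the error and of the covariates that drive the heteroscedasticity. Any other such term destroys uniform root-$n$ consistency.

3. We show that the power formula in Theorem 6 of YWZ, read at local alternatives, can exceed the power of every test under heteroscedasticity.

Section 2 describes the problem and the procedures, and Section 3 states the results. Section 4 gives two examples and Section 5 lists what remains open. Proofs are in the appendix.

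**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $e_j$ for the $j$th unit vector. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Constants $c,C>0$ do not depend on $n$ and may change between lines. The standard normal distribution function is $\Phi$, its quantiles are $z_q$, and TV is total variation distance.

## 2. Background and problem setup

### 2.1 Two variances

We observe $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where
$$y=x^\top\beta^*+\varepsilon,\qquad \mathbb P(\varepsilon\le0\mid x)=\tau. \tag{1}$$
Here $\tau\in(0,1)$ is fixed and $\varepsilon$ has conditional density $f(u\mid x)$. The target is $\beta_1^*$.

Let $K$ be a symmetric probability density with finite variance and distribution function $\bar K$. Put $K_h(u)=K(u/h)/h$. The score and its smoothed version are
$$\psi(u)=\tau-\mathbb I\{u\le0\},\qquad \psi_h(u)=\tau-\bar K(-u/h).$$
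Define
$$\Sigma=\mathbb E[xx^\top],\quad J=\mathbb E[f(0\mid x)xx^\top],\quad J_h=\mathbb E[K_h(\varepsilon)xx^\top],\quad H=\mathbb E[f(0\mid x)^2xx^\top].$$
The unweighted (sandwich) and weighted (Newey–Powell) variances are
$$V_u=\tau(1-\tau)[J^{-1}\Sigma J^{-1}]_{11},\qquad V_w=\tau(1-\tau)[H^{-1}]_{11}.$$
Always $V_w\le V_u$. The power of the two-sided level-$\varrho$ Gaussian test at shift $u$ is
$$G(\varrho,u)=2-\Phi(z_{1-\varrho/2}+u)-\Phi(z_{1-\varrho/2}-u).$$

### 2.2 Debiasing with and without weights

Algorithm 1 takes a working instrument $g_0(x)$. With $g_0=0$ it is a sample-split version of the YWZ estimator. Otherwise it corrects $g_0$ by a linear function of $x$, so that validity does not depend on $g_0$ being well chosen. Write
$$r_n=\sqrt{s\log p/n},\qquad U_b(u)=(2b)^{-1}\mathbb I\{|u|\le b\}.$$

**Algorithm 1.** *Input:* the data, $s$, $h$, $g_0$, and a slowly diverging sequence $L=L_n$.

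1. Split the sample into $I_1,I_2,I_3$, with $|I_1|=|I_2|=m=\lceil n/L^2\rceil$.
2. Let $\widehat\beta$ minimize the check loss on $I_1$ over $s$-sparse vectors. Put $\widehat\varepsilon_i=y_i-x_i^\top\widehat\beta$.
3. Let $\widehat J=m^{-1}\sum_{I_2}U_b(\widehat\varepsilon_i)x_ix_i^\top$ with $b=n^{-1/4}$. As in Cai et al. (2011), let row $j$ of $\widehat W$ minimize $\|a\|_1$ subject to $\|\widehat Ja-e_j\|_\infty\le L^2n^{-1/4}$, or be zero if this is infeasible. Then set to zero all entries of magnitude at most $L^3n^{-1/4}$.
4. If $g_0=0$, put $\widehat\pi=e_1$. Otherwise take $b=r_n^{2/3}$, and obtain $\widehat\pi$ by soft thresholding
$$e_1-m^{-1}\sum_{I_2}U_b(\widehat\varepsilon_i)g_0(x_i)x_i$$
at level $\lambda=L^2r_n^{2/3}/\sqrt s$.
5. Put $\widehat g(x)=g_0(x)+\widehat\pi^\top\widehat Wx$.

*Output:*
$$\widetilde\beta_1=\widehat\beta_1+\frac1{|I_3|}\sum_{I_3}\widehat g(x_i)\psi_h(\widehat\varepsilon_i),\qquad \widehat V=\frac{\tau(1-\tau)}{|I_3|}\sum_{I_3}\widehat g(x_i)^2.$$

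The proofs use only that $\widehat\beta$ is $s$-sparse with Euclidean error $O_{\mathbb P}(\sqrt{s\log p/m})$. A penalized estimator with this error, such as that of Tan et al. (2022), may be substituted. Keeping its $s$ largest entries at most doubles its error.

## 3. Statistical analysis

### 3.1 The model and its local neighborhoods

Fix positive constants $l_0,\underline f,\bar f,\sigma,\Lambda$ and integers $1\le d\le k$. Let $\mathcal P_n$ be the set of laws that satisfy (1) and Assumptions 1–4.

**Assumption 1.** *For every $x$, the density $f(\cdot\mid x)$ is $l_0$-Lipschitz and bounded by $\bar f$, and $f(0\mid x)\ge\underline f$.*

**Assumption 2.** *For every $a$, the sub-Gaussian norm of $a^\top x$ is at most $\sigma\|a\|$. Also $\Sigma\succeq\Lambda I$.*

**Assumption 3.** *The vector $\beta^*$ has at most $s$ nonzero entries.*

**Assumption 4.** *Each row of $J_h^{-1}$ has at most $k$ nonzero entries.*

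These are the YWZ assumptions with exact and fixed row sparsity. YWZ also center $x$ and bound the row sums of $\Sigma^{-1}$ and $J_h^{-1}$. Our upper bounds do not need these additions. The laws in our lower bounds satisfy them whenever the reference covariates are centered.

The following growth conditions are in force in Theorems 1–4.

**Assumption 5.** *We have $h=o(n^{-1/4})$, $p\to\infty$, $\log p\le n^{1/4}$, and $2d\le s\le p^\alpha$ for a fixed $\alpha<1/2$.*

The bandwidth condition is also needed for the coverage error bound of YWZ to vanish.

An efficiency bound is local to a law. A *reference law* is a law $P_0\in\mathcal P_n$ with the following properties.

- $\beta^*=0$ and $x=(w,z)$, where $w\in\mathbb R^d$ and the law of $(w,\varepsilon)$ does not depend on $n$.
- $z\sim N(0,I_{p-d})$ is independent of $(w,\varepsilon)$.
- The conditional density $f_0(u\mid w)$ is positive and twice continuously differentiable in $u$, with $\sup_{u,w}|\partial_u^2\log f_0|\le C_0$.
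- The three bounds in Assumption 1 hold with a fixed positive margin.

For suitable class constants, this covers normal, logistic, Student and Cauchy errors whose scale is any function of $w$ bounded away from zero and infinity.

For $\eta>0$, let $\mathcal N_n(\eta)$ consist of the laws in $\mathcal P_n$ that have the same covariate law and the same $J$ as $P_0$, and for which $f(\cdot\mid x)-f_0(\cdot\mid w)$ is bounded by $\eta$ and $\eta$-Lipschitz for every $x$. The coefficient may be any $s$-sparse vector.

Unless a law is indicated, $V_u$ and $V_w$ are now evaluated at $P_0$, and they do not depend on $n$. Define
$$V_*=\begin{cases}V_w,& s\log p\ll n^{2/5}\quad\text{(range I)},\\ V_u,& n^{2/5}\ll s\log p\ll n^{1/2}\quad\text{(range II)},\\ \infty,& s\log p\gg n^{1/2}\quad\text{(range III)}.\end{cases}$$

### 3.2 Bahadur representation

**Theorem 1.** *The following statements hold uniformly over $P\in\mathcal P_n$.*

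*(a) Suppose $s\log p\ll n^{1/2}$. Take $g_0=0$ and $L\to\infty$ with $L^5n^{1/4}r_n\to0$. Then $\widehat V=V_u(P)+o_{\mathbb P}(1)$ and*
$$\sqrt n(\widetilde\beta_1-\beta_1^*)=\frac1{\sqrt n}\sum_{i=1}^n\psi(\varepsilon_i)\,e_1^\top J^{-1}x_i+o_{\mathbb P}(1). \tag{2}$$

*(b) Suppose $s\log p\ll n^{2/5}$. Take any $g_0$ with $|g_0(x)|\le C(1+\sum_{j\le d}|x_j|)$, and $L\to\infty$ with $L^5n^{3/10}r_n\to0$. Then*
$$\sqrt n(\widetilde\beta_1-\beta_1^*)=\frac1{\sqrt n}\sum_{I_3}\psi(\varepsilon_i)\widehat g(x_i)+o_{\mathbb P}(1). \tag{3}$$
*If $g_0(x)=f_0(0\mid w)\,e_1^\top H(P_0)^{-1}x$, then $\widehat V^{1/2}\le V_w^{1/2}+C\eta+o_{\mathbb P}(1)$ uniformly on $\mathcal N_n(\eta)$.*

*In both cases $\sqrt{n/\widehat V}\,(\widetilde\beta_1-\beta_1^*)$ converges in distribution to $N(0,1)$.*

The leading term in (2) is the limit as $h\to0$ of the one in Theorem 4 of YWZ. Part (b) shows that other leading terms are available in range I. Beyond that range they are not.

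**Theorem 2.** *Fix a reference law and suppose $s\log p\gg n^{2/5}$. Let $\check\beta_n$ be any estimator such that, under $P_0$,*
$$\sqrt n\,\check\beta_n=\frac1{\sqrt n}\sum_{i=1}^n\varphi(\varepsilon_i,w_i)+o_{\mathbb P}(1),\qquad \mathbb E[\varphi\mid w]=0,\quad \mathbb E\varphi^2<\infty.$$
*Unless $\varphi=\psi(\varepsilon)e_1^\top J^{-1}x$ almost surely, we have for all $\eta,c>0$*
$$\sup_{P\in\mathcal N_n(\eta)}P\big(\sqrt n|\check\beta_n-\beta_1^*|>c\big)\to1.$$

In particular, if $V_w<V_u$, no bias correction can make an estimator with the Newey–Powell influence function uniformly root-$n$ consistent in range II.

### 3.3 Confidence intervals

The next bound does not assume asymptotic linearity.

**Theorem 3.** *Fix a reference law and $\eta,c>0$. In each of ranges I–III, every estimator satisfies*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal N_n(\eta)}P\big(\sqrt n|\check\beta_n-\beta_1^*|>c\big)\ge2\Phi\big(-c/\sqrt{V_*}\big).$$

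Suppose an interval has asymptotic coverage $1-\varrho$ and length at most $2c/\sqrt n$ with probability tending to one, both uniformly on $\mathcal N_n(\eta)$. Theorem 3, applied to its midpoint, gives $c\ge z_{1-\varrho/2}\sqrt{V_*}$. By Theorem 1, the interval $\widetilde\beta_1\pm z_{1-\varrho/2}(\widehat V/n)^{1/2}$ attains this constant in range II, and in range I as $\eta\downarrow0$.

### 3.4 Hypothesis testing

Consider $H_0:\beta_1^*=0$. A sequence of tests $T_n$ has *level $\varrho$ on a class* if its largest rejection probability over the null laws in that class has upper limit at most $\varrho$. Its minimum local power is
$$\Pi_n(T_n;\mu,\eta)=\inf\big\{\mathbb E_PT_n:\ P\in\mathcal N_n(\eta),\ |\beta_1^*|\ge\mu/\sqrt n\big\}.$$

**Theorem 4.** *Fix a reference law, $\varrho\in(0,1)$ and $\mu>0$.*

*(a) In each of ranges I–III and for every $\eta>0$, every test of level $\varrho$ on $\mathcal N_n(\eta)$ satisfies*
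$$\limsup_{n\to\infty}\Pi_n(T_n;\mu,\eta)\le G\big(\varrho,\mu/\sqrt{V_*}\big).$$

*(b) Let $T_n$ reject when $\sqrt{n/\widehat V}\,|\widetilde\beta_1|>z_{1-\varrho/2}$. In range I use the last instrument in Theorem 1(b), and in range II use $g_0=0$. Then $T_n$ has level $\varrho$ on all of $\mathcal P_n$, and*
$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\Pi_n(T_n;\mu,\eta)=G\big(\varrho,\mu/\sqrt{V_*}\big).$$

*(c) Suppose $V_w<V_u$ and $\liminf s\log p/n^{2/5}>0$. Then for every $\eta>0$, every test of level $\varrho$ on $\mathcal N_n(\eta)$ has $\limsup_n\Pi_n(T_n;\mu,\eta)<G(\varrho,\mu/\sqrt{V_w})$.*

The tests in (a) and (c) may use full knowledge of $P_0$. The optimal test in range II uses none. In range I, the reference law is used for power but not for validity. In range III the bound equals $\varrho$.

**Remark 1.** The mechanism is as follows. Hide a sparse vector $r\gamma$ among the coefficients of $z$, with $\|\gamma\|=1$ and $r\asymp r_n$. Change the error density on a window of width $b$ by an amount of order $b\,c(w)\sin(\gamma^\top z)$. The two changes cost $r^2$ and $b^3$ in divergence per observation, so both are undetectable when $b=r^{2/3}$.

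After averaging over $\gamma$, their product violates the conditional quantile restriction by about $r^{5/3}c(w)$. Assumption 4 is preserved when $\mathbb E[w\,c(w)]=0$, which says that the unweighted moment condition still holds. Once $r^{5/3}\gg n^{-1/2}$, this moment condition is all that remains of (1) at the root-$n$ scale. In the terminology of Chen and Santos (2018), the model behaves as if it were just identified.

## 4. Examples

In both examples $\tau=1/2$, $x\sim N(0,I_p)$, $w=x_1$, and
$$\varepsilon\mid x\sim N\big(0,a(w)^{-2}\big),\qquad a(w)=1+A\,\mathbb I\{|w|\le t\}.$$
The matrix $J_h$ is diagonal for every $h$.

**Example 1 (the jump can be arbitrarily large).** Take $A=1/\mathbb E[w^2\mathbb I\{|w|\le t\}]$. Then $\mathbb E[aw^2]=2$ and $\mathbb E[a^2w^2]=3+A$. Hence $V_u/V_w=(3+A)/4$, which diverges as $t\downarrow0$. The class constants here depend on $t$.

**Example 2 (the power formula of YWZ).** At alternatives $\mu/\sqrt n$, Theorem 6 of YWZ asserts asymptotic power at least $G(\varrho,\mu\sqrt{I'})$, where
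$$I'=\lim_{h\to0}\frac{\mathbb E K_h(\varepsilon)}{\tau(1-\tau)[J_h^{-1}]_{11}}=\frac2\pi\,\mathbb E[a]\,\mathbb E[aw^2].$$
Take $A=20$, $t=0.1$, $p=n$, $s=1$, $h=n^{-3/10}$ and the Gaussian kernel. Their conditions hold. Since $\mathbb E a>2.5$ and $\mathbb E[aw^2]\ge1$, we have $I'>1.5$.

With everything except $\beta_1^*$ known, the Fisher information is only
$$\mathbb E[a^2w^2]\le1+440\cdot0.4\cdot\tfrac23(0.1)^3<1.2.$$
By fact (F1) in the appendix, no level-$\varrho$ test has asymptotic power above $G(\varrho,\mu\sqrt{1.2})$ at both alternatives $\pm\mu/\sqrt n$. The asserted power is therefore unattainable.

The discrepancy comes from their display (A.35), which in effect equates $J_h$ with $\mathbb E[K_h(\varepsilon)]\Sigma$. When $\varepsilon$ and $x$ are independent, that identity holds and $I'=1/V_u$.

## 5. Discussion

Sparsity of the inverse Hessian is usually treated as a device for estimating a matrix. In range II it also determines which estimating equation can be trusted, and hence the efficiency bound.

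Several questions are not settled here. We do not give the exact power when $s\log p\asymp n^{2/5}$ or $s\log p\asymp n^{1/2}$. Our attaining procedures use sample splitting, a known sparsity bound and fixed $k$, so we make no claim about the unsplit YWZ estimator in range II. The exponent $2/5$ is tied to Lipschitz densities, and we expect it to increase with additional smoothness.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 1

All bounds are uniform over $\mathcal P_n$. Both tuning conditions imply $L^5r_n=o(n^{-1/4})$, and hence $L^5=o(n^{1/4})$. Put $\delta=\widehat\beta-\beta^*$, which is $2s$-sparse.

*Step 1: the pilot.* With $\rho_\tau$ the check loss, let
$$\mathcal L_m(a)=m^{-1}\sum_{I_1}\{\rho_\tau(\varepsilon_i-x_i^\top a)-\rho_\tau(\varepsilon_i)\},\qquad \mathcal L=\mathbb E\mathcal L_m.$$
Assumptions 1 and 2 give $\mathcal L(a)\ge\underline f\Lambda\|a\|^2/2-C\|a\|^3$. By symmetrization, contraction and the sub-Gaussian maximal inequality,
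$$\mathbb E\sup_{\|a\|_1\le t\sqrt{2s}}|\mathcal L_m(a)-\mathcal L(a)|\le Ct\sqrt{s\log p/m}\le CtLr_n.$$
If $\|\delta\|\ge t$, convexity gives $\mathcal L_m(t\delta/\|\delta\|)\le0$. For small $t$, the supremum is then at least $ct^2$. Markov's inequality shows that $\|\delta\|\le L^2r_n$ with probability at least $1-C/L$. From now on, condition on $I_1$ and assume this event.

*Step 2: kernel averages.* The Lipschitz condition gives
$$\big|\mathbb E[U_b(\varepsilon-x^\top\delta)\mid x]-f(0\mid x)\big|\le l_0(b+|x^\top\delta|). \tag{A.1}$$
Let $X$ be $x_jx_l$ or $g_0(x)x_j$. Then $\mathbb E|U_b(\varepsilon-x^\top\delta)X|^q\le q!\,C^qb^{1-q}$ for $q\ge2$. For both bandwidths used in the algorithm, $\log p/(mb)\to0$. By Bernstein's inequality and a union bound, with probability tending to one, all the corresponding averages over $I_2$ are within $C\sqrt{\log p/(mb)}$ of their means. Assume this event too.

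*Step 3: the inverse Hessian.* Let $\Omega=J_h^{-1}$. Since $\|J_h-J\|\le Ch$, we have $\|\Omega\|\le C$ and $\|\Omega-J^{-1}\|\le Ch$. By Assumption 4, the rows of $\Omega$ have $\ell_1$-norm at most a constant $M$.

Step 2 gives $\|\widehat J-J_h\|_\infty\le CLn^{-1/4}$. Thus $\Omega e_j$ is feasible for the $j$th program when $n$ is large. Its solution $a_j$ satisfies $\|a_j\|_1\le M$, and so
$$\|a_j-\Omega e_j\|_\infty\le M\|J_ha_j-e_j\|_\infty\le2ML^2n^{-1/4}.$$
Thresholding therefore removes every entry outside the support of $\Omega$. As $\Omega$ is symmetric, $\widehat W-\Omega$ has at most $k$ nonzero entries in each row and each column. Hence
$$\|\widehat W-J^{-1}\|\le CL^3n^{-1/4}. \tag{A.2}$$

*Step 4: the instrument.* Put $\pi=e_1-\mathbb E[f(0\mid x)g_0(x)x]$, so that $\|\pi\|\le C$. In case (a), $\widehat\pi=\pi=e_1$.

In case (b), let $\bar\pi$ be the mean of the vector before thresholding. By (A.1), $\|\bar\pi-\pi\|\le C(r_n^{2/3}+L^2r_n)$. By Step 2, each coordinate of that vector is within $\lambda$ of its mean. Therefore $|\widehat\pi_j|\le|\bar\pi_j|$ and $|\widehat\pi_j-\bar\pi_j|\le2\lambda$ for all $j$. Since $\|\delta\|_1\le\sqrt{2s}\|\delta\|$,
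$$\|\widehat\pi\|\le\|\pi\|+o(1),\qquad |(\pi-\widehat\pi)^\top\delta|\le CL^4r_n^{5/3}=o(n^{-1/2}). \tag{A.3}$$

Now condition on $I_2$ as well, and set
$$\Delta=e_1-\mathbb E[f(0\mid x)\widehat g(x)x]=(\pi-\widehat\pi)+(I-J\widehat W^\top)\widehat\pi.$$
By (A.2) and (A.3), $\Delta^\top\delta=o(n^{-1/2})$ in both cases. Also $\Delta_1=o(1)$, so Cauchy–Schwarz gives $\mathbb E\widehat g^2\ge c$. The sub-Gaussian norm of $\widehat g(x)$ is bounded.

*Step 5: the expansion.* We have $\psi_h(u)=\mathbb E\psi(u+h\xi)$ with $\xi\sim K$. Hence
$$\big|\mathbb E[\psi_h(\varepsilon-t)\mid x]+f(0\mid x)t\big|\le C(t^2+h^2),$$
$$\mathbb E[\{\psi_h(\varepsilon-t)-\psi(\varepsilon)\}^2\mid x]\le C(|t|+h).$$
Take $t=x^\top\delta$ and apply Chebyshev's inequality on $I_3$. This gives
$$\widetilde\beta_1-\beta_1^*=\frac1{|I_3|}\sum_{I_3}\widehat g(x_i)\psi(\varepsilon_i)+\Delta^\top\delta+O(\|\delta\|^2+h^2)+O_{\mathbb P}\Big(\sqrt{(\|\delta\|+h)/n}\Big).$$
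The last three terms are $o_{\mathbb P}(n^{-1/2})$, and $|I_3|/n\to1$. This proves (3) in both cases. The conditional Lyapunov theorem, together with $\widehat V=\tau(1-\tau)\mathbb E\widehat g^2+o_{\mathbb P}(1)$, gives the normal limit.

In case (a), (A.2) shows that $\widehat g-e_1^\top J^{-1}x\to0$ in $L^2$. This yields (2) and the limit of $\widehat V$.

For the last instrument in (b), $\tau(1-\tau)\mathbb Eg_0^2=V_w$ and $\mathbb E[f_0(0\mid w)g_0x]=e_1$ on $\mathcal N_n(\eta)$. Thus $\|\pi\|\le C\eta$ there. By (A.3), the $L^2$ norm of $\widehat g-g_0$ is at most $C\eta+o(1)$, which gives the bound on $\widehat V$. ∎

### A.2 Smooth paths through the reference law

In this subsection, expectations are under $P_0$, and $\Sigma,J,H$ denote the leading $d\times d$ blocks. The full matrices are block diagonal.

Let $S=\partial_u\log f_0$. Taylor's formula gives
$$f_0(u+t\mid w)\ge f_0(u\mid w)\exp\{tS(u,w)-C_0t^2/2\}.$$
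Integrating in $u$, and separately taking $u=0$, we obtain
$$\mathbb E[e^{tS}\mid w]\le e^{C_0t^2/2},\qquad f_0(u\mid w)\ge ce^{-Cu^2}. \tag{A.4}$$
Also $\mathbb E[S\mid w]=0$ and $\mathbb E[S\,\mathbb I\{\varepsilon\le0\}\mid w]=f_0(0\mid w)$.

For square-integrable $\zeta(\varepsilon,w)$, put $c_\zeta(w)=\int_{-\infty}^0\zeta(u,w)f_0(u\mid w)\,du$. Define
$$\mathcal H_2=\{\zeta:\mathbb E[\zeta\mid w]=0\},\quad \mathcal H_1=\{\zeta\in\mathcal H_2:\mathbb E[w\,c_\zeta(w)]=0\},\quad \mathcal H_0=\{\zeta\in\mathcal H_2:c_\zeta=0\}.$$
Let $\mathcal D$ be the space of bounded measurable $\zeta$ that have two bounded continuous $u$-derivatives and vanish for $u$ outside some compact subset of $\mathbb R\setminus\{0\}$. For $v\in\mathbb R^d$, put
$$\ell_{v,\zeta}=\zeta-(v^\top w)S.$$

**Lemma 1.** *The space $\mathcal D\cap\mathcal H_\nu$ is dense in $\mathcal H_\nu$. The infimum of $\mathbb E\ell_{v,\zeta}^2$ over $v_1=1$ and $\zeta\in\mathcal D\cap\mathcal H_\nu$ is at most $1/V_w$, $1/V_u$ and $0$ for $\nu=0,1,2$ respectively.*

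*Proof.* The space $\mathcal D$ is dense in $L^2$, because $P_0(\varepsilon=0)=0$. Choose nonzero smooth functions $\chi_\pm\ge0$ with compact supports in $(0,1)$ and $(-1,0)$. By (A.4), $\mathbb E[\chi_\pm(\varepsilon)\mid w]\ge c$. The maps
$$\zeta\mapsto\zeta-\chi_+\frac{\mathbb E[\zeta\mid w]}{\mathbb E[\chi_+\mid w]},\qquad \zeta\mapsto\zeta-\sum_\pm\chi_\pm\frac{\mathbb E[\zeta\,\mathbb I\{\pm\varepsilon>0\}\mid w]}{\mathbb E[\chi_\pm\mid w]}$$
are bounded projections onto $\mathcal H_2$ and $\mathcal H_0$, and they preserve $\mathcal D$. This proves density for $\nu=0,2$. The case $\nu=1$ follows because a dense subspace meets a closed subspace of finite codimension densely.

By density, it suffices to exhibit suitable $\zeta\in\mathcal H_\nu$. For a function $g(w)$, take
$$\zeta=\frac{\psi(\varepsilon)g(w)}{\tau(1-\tau)}+(v^\top w)S.$$
Then $\zeta\in\mathcal H_2$, and
$$c_\zeta=f_0(0\mid w)\,v^\top w-g,\qquad \mathbb E\ell_{v,\zeta}^2=\frac{\mathbb Eg^2}{\tau(1-\tau)}.$$

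- For $\nu=0$, take $v=H^{-1}e_1/[H^{-1}]_{11}$ and $g=f_0(0\mid w)v^\top w$. Then $c_\zeta=0$ and $\mathbb Eg^2=1/[H^{-1}]_{11}$.
- For $\nu=1$, put $A=J^{-1}\Sigma J^{-1}$, and take $v=Ae_1/A_{11}$ and $g=e_1^\top J^{-1}w/A_{11}$. Then $\mathbb E[wg]=Jv$ and $\mathbb Eg^2=1/A_{11}$.
- For $\nu=2$, take $v=e_1$ and $g=0$. ∎

For $\zeta\in\mathcal D\cap\mathcal H_2$ and small $\theta$, let $R_\theta$ be the law with the reference covariates under which
$$y=\theta v^\top w+e,\qquad e\mid x\ \text{ has density }\ f_\theta(u\mid w)=f_0(u\mid w)\{1+\theta\zeta(u,w)\}.$$
Here $\mathbb P(e\le0\mid x)=\tau+\theta c_\zeta(w)$, so $R_\theta$ generally violates (1). Let $R_\theta^{(r)}$ be obtained by adding independent $N(0,r^2)$ noise to $y$.

The density of $R_\theta$ is positive and continuously differentiable in $\theta$. Its Fisher information is continuous, by dominated convergence and (A.4). By Lemma 7.6 of van der Vaart (1998), the family is differentiable in quadratic mean at $0$, with score $\ell=\ell_{v,\zeta}$. If $v\ne0$, then $I=\mathbb E\ell^2>0$, because $S$ cannot vanish outside a compact set.

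We use three standard facts about such a family at $\theta=t/\sqrt n$ (van der Vaart, 1998). The first two allow randomized procedures.

- **(F1)** If a test has asymptotic level $\varrho$ at $t=0$, the upper limit of its average power at $t=\pm\mu$ is at most $G(\varrho,\mu\sqrt I)$. This is Theorem 15.1 there, followed by the Neyman–Pearson lemma.
- **(F2)** For any estimator $\check\theta_n$, the supremum over finite sets $F$ of $\liminf_n\max_{t\in F}\mathbb P_t(|\sqrt n\check\theta_n-t|>c)$ is at least $2\Phi(-c\sqrt I)$. This is Theorem 8.11.
- **(F3)** A statistic equal to $n^{-1/2}\sum_i\varphi_i+o_{\mathbb P}(1)$ at $t=0$, with $\varphi$ centered and square integrable, converges to $N(t\,\mathbb E[\varphi\ell],\mathbb E\varphi^2)$ at $t$. This is Le Cam's third lemma.

### A.3 Hiding a misspecified path inside the model

We now show that a sample from $R_\theta^{(r)}$ is indistinguishable from a mixture of samples from laws that satisfy (1) exactly. The sparse prior and second-moment method follow Ingster et al. (2010) and Cai and Guo (2017). The correlation bound for a hidden Gaussian direction is used as in Diakonikolas et al. (2017). Perturbing two nuisance components together is an idea of Robins et al. (2009).

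The additional ingredient is the function below. It restores the quantile restriction, leaves no trace in the marginal law of $y$, and does not change the Hessians.

For $\nu\in\{1,2\}$ and $0<r\le1$, put $b=r^{2/3}$ and $\Gamma(u)=u^\nu e^{-u^2/(2b^2)}$. Define
$$B(u,t)=\operatorname{Re}\frac{\Gamma(u-ir)-e^{1/2+it}\,\Gamma(u)}{\Gamma(-ir)}.$$

**Lemma 2.** *Let $Z\sim N(0,1)$.*

1. *$B(0,t)=1$ for all $t$.*
2. *$\mathbb E[(\partial_uB)(y-rZ,Z)]=0$ for all $y$.*
3. *$|\partial_u^jB(u,t)|\le Cr^{-(4+\nu)/3}\,b^{2-j}e^{-u^2/(4b^2)}$ for $j=0,1,2$.*
4. *The even part of $u\mapsto\partial_uB(u,t)$ is zero for $\nu=2$. For $\nu=1$ it is a constant multiple of $\Gamma'(u)\sin t$.*

*Proof.* Part 1 holds because $\Gamma(0)=0$.

The function $\Gamma'$ is entire and bounded on horizontal strips. Completing the square and shifting the contour gives
$$\mathbb E[e^{iZ}\Gamma'(y-rZ)]=e^{-1/2}\,\mathbb E[\Gamma'(y-rZ-ir)].$$
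This proves part 2.

For $0\le a\le b$, we have $|\Gamma^{(j)}(u-ia)|\le Cb^{\nu-j}e^{-u^2/(4b^2)}$. Moreover $r\le b$, $|\Gamma(-ir)|\ge r^\nu$, and $b^{\nu-2}r^{-\nu}=r^{-(4+\nu)/3}$. This proves part 3.

Replacing $u$ by $-u$ conjugates $\Gamma(u-ir)/\Gamma(-ir)$, so its real part is even. The other term of $B$ is a multiple of $\Gamma(u)\cos t$ for $\nu=2$, which is even in $u$. For $\nu=1$ it is a multiple of $\Gamma(u)\sin t$, which is odd in $u$. Differentiation gives part 4. ∎

**Proposition 3.** *Given $P_0$ and $\eta>0$, there are constants $c_0,\kappa_0>0$ with the following property. Fix $\nu\in\{1,2\}$, $\zeta\in\mathcal D\cap\mathcal H_\nu$, $v\in\mathbb R^d$ and $t\in\mathbb R$, and put $\theta=t/\sqrt n$. Suppose $r\to0$ and, for large $n$,*
$$nr^2\le c_0s\log p,\qquad |\theta|\,\sup|c_\zeta|\ r^{-(4+\nu)/3}\le\kappa_0. \tag{A.5}$$
*Then for large $n$ there is a finite family of laws $P_\gamma\in\mathcal N_n(\eta)$, all with $\beta_1^*=\theta v_1$, such that*
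$$\mathrm{TV}\Big(\operatorname{ave}_\gamma P_\gamma^{\otimes n},\ (R_\theta^{(r)})^{\otimes n}\Big)\to0.$$

*Proof.* Put $s'=s-d\ge s/2$. Let $\gamma\in\mathbb R^{p-d}$ range over the vectors with $s'$ entries equal to $1/\sqrt{s'}$ and all others zero. Under $P_\gamma$, the covariates have the reference law, and
$$\beta^*=(\theta v,\ r\gamma),\qquad f(u\mid x)=f_\theta(u\mid w)-\theta c_\zeta(w)\,\partial_uB(u,\gamma^\top z). \tag{A.6}$$

*Step 1: the density is admissible.* The difference $f_\theta-f_0$ and its $u$-derivative tend to zero uniformly. For large $n$,
$$f_\theta\ge f_0/2\ge ce^{-Cu^2},\qquad |\partial_u^2\log f_\theta|\le C_1:=C_0+1.$$
By Lemma 2 and (A.5),
$$|\theta c_\zeta\,\partial_u^jB|\le C\kappa_0\,b^{2-j}e^{-u^2/(4b^2)}. \tag{A.7}$$
Since $b\to0$, the function in (A.6) is positive. It integrates to one, because $B(\pm\infty,t)=0$. Its integral over $(-\infty,0]$ is
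$$\tau+\theta c_\zeta(w)-\theta c_\zeta(w)B(0,\gamma^\top z)=\tau.$$
Thus (1) holds exactly.

By (A.7), $f-f_0$ has supremum norm $o(1)$ and Lipschitz constant at most $C\kappa_0+o(1)$. A small $\kappa_0\le1$ therefore ensures Assumption 1 and the density requirement of $\mathcal N_n(\eta)$. Assumptions 2 and 3 are immediate.

*Step 2: the Hessians.* Both $J$ and $J_h$ depend only on the even part of $f(\cdot\mid x)$. By Lemma 2, the second term of the density in (A.6) contributes nothing when $\nu=2$. When $\nu=1$, it contributes a multiple of
$$\mathbb E[c_\zeta(w)\sin(\gamma^\top z)\,xx^\top].$$
The two diagonal blocks of this matrix vanish by the symmetry $z\mapsto-z$. The off-diagonal block is $\mathbb E[w\,c_\zeta(w)]\,\mathbb E[\sin(\gamma^\top z)z^\top]$, which vanishes because $\zeta\in\mathcal H_1$.

So both Hessians may be computed from $f_\theta$. As $\zeta(0,w)=0$, the matrix $J$ equals its reference value. The matrix $J_h$ is block diagonal, with one $d\times d$ block and a multiple of the identity. Assumption 4 follows, and $P_\gamma\in\mathcal N_n(\eta)$.

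*Step 3: one observation.* Put $y'=y-\theta v^\top w$ and $Q=R_\theta^{(r)}$. Under $Q$, the vector $z$ is independent of $(w,y')$, and $y'$ has conditional density
$$q(y'\mid w)=\mathbb Ef_\theta(y'-rZ'\mid w),\qquad Z'\sim N(0,1).$$
Under $P_\gamma$, with $Z=\gamma^\top z$, its conditional density is
$$q(y'\mid w,Z)=f_\theta(y'-rZ\mid w)-\theta c_\zeta(w)(\partial_uB)(y'-rZ,Z).$$
Write $dP_\gamma/dQ=1+D(y',w,\gamma^\top z)$. By part 2 of Lemma 2, $D(y',w,\cdot)$ has standard Gaussian mean zero for every $(y',w)$.

We bound its second moment. Take $Z'$ independent of $Z$, and put $a=r(Z-Z')$. The $\chi^2$ divergence is convex in its second argument, so
$$\mathbb E_QD^2\le2\,\mathbb E\!\int\frac{\{f_\theta(u\mid w)-f_\theta(u+a\mid w)\}^2}{f_\theta(u+a\mid w)}du+2\,\mathbb E\!\int\frac{\{\theta c_\zeta(w)\partial_uB(u,Z)\}^2}{f_\theta(u+a\mid w)}du.$$
The bound on $\partial_u^2\log f_\theta$ gives $f_\theta(u)^2/f_\theta(u+a)\le e^{C_1a^2}f_\theta(u-a)$. The first integral is therefore at most $e^{C_1a^2}-1$. By (A.7), the second is at most
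$$Cb^2\int e^{-u^2/(2b^2)+2Cu^2+2Ca^2}du\le Cb^3e^{Ca^2}.$$
Since $a\sim N(0,2r^2)$ and $b^3=r^2$, for large $n$ we obtain
$$\mathbb E_QD^2\le C_2r^2.$$
The constant $C_2$ does not depend on $\zeta,v,t$ or $c_0$.

*Step 4: the mixture.* Let $Z_1,Z_2$ be jointly standard normal with correlation $\rho\in[0,1]$. For a centered square-integrable function $F$, the Hermite expansion gives $\mathbb E[F(Z_1)F(Z_2)]\le\rho\,\mathbb EF(Z_1)^2$. Applying this conditionally on $(y',w)$ yields
$$\mathbb E_Q\Big[\frac{dP_\gamma}{dQ}\frac{dP_{\gamma'}}{dQ}\Big]\le1+C_2r^2\,\gamma^\top\gamma'.$$
For independent uniform $\gamma,\gamma'$, we have $\gamma^\top\gamma'=N/s'$, where $N$ is the hypergeometric overlap of their supports. Its exponential moments are at most those of a binomial variable with parameters $s'$ and $s'/(p-d)$ (Hoeffding, 1963, Theorem 4). Therefore
$$1+\chi^2\big(\operatorname{ave}_\gamma P_\gamma^{\otimes n},Q^{\otimes n}\big)\le\mathbb E\,e^{C_2nr^2N/s'}\le\exp\Big(\frac{s^2p^{2C_2c_0}}{p-d}\Big).$$
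Choose $c_0$ with $2C_2c_0<1-2\alpha$. The right side then tends to one. ∎

### A.4 Proof of Theorem 2

Take $r^2=\min(c_0s\log p/n,\ n^{-11/20})$. Then $\sqrt n\,r^{5/3}\to\infty$, so (A.5) holds with $\nu=1$ for every fixed $\zeta$ and $t$. Also $nr^4\to0$.

We first remove the added noise. Let $S_\theta=\partial_u\log f_\theta$, which satisfies the first bound in (A.4) under $f_\theta$, with $C_1$ in place of $C_0$. We have
$$\frac{f_\theta(u-a\mid w)}{f_\theta(u\mid w)}=\exp\{-aS_\theta+O(a^2)\}.$$
By the inequality $|e^x-1-x|\le x^2e^{|x|}$, this ratio differs from $1-aS_\theta$ by at most $Ca^2e^{Ca^2}$ in $L^2(f_\theta)$. Averaging over $a\sim N(0,r^2)$ removes the linear term. Hence $\chi^2(R_\theta^{(r)},R_\theta)\le Cr^4=o(1/n)$, and Proposition 3 holds with $R_\theta$ in place of $R_\theta^{(r)}$.

Use the block notation of Section A.2. Let $\varphi_*=\psi(\varepsilon)e_1^\top J^{-1}w$, and suppose $\ell=\varphi-\varphi_*\ne0$. Define
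$$v=J^{-1}\mathbb E[w\,\psi(\varepsilon)\ell],\qquad \zeta_*=\ell+(v^\top w)S.$$
Then $\zeta_*\in\mathcal H_2$ and $\mathbb E[w\,c_{\zeta_*}]=-\mathbb E[w\psi\ell]+Jv=0$, so $\zeta_*\in\mathcal H_1$. Moreover $v_1=\mathbb E[\varphi_*\ell]$, which gives
$$\mathbb E[\varphi\,\ell_{v,\zeta_*}]-v_1=\mathbb E\ell^2>0.$$
By Lemma 1, there is $\zeta\in\mathcal D\cap\mathcal H_1$ with $a_0:=\mathbb E[\varphi\,\ell_{v,\zeta}]-v_1>0$.

By (F3), $\sqrt n\check\beta_n-tv_1$ converges to $N(ta_0,\mathbb E\varphi^2)$ under $R_{t/\sqrt n}$. The same limit holds under the mixture of Proposition 3, every component of which has $\sqrt n\beta_1^*=tv_1$. Consequently
$$\liminf_n\sup_{P\in\mathcal N_n(\eta)}P\big(\sqrt n|\check\beta_n-\beta_1^*|>c\big)\ge\mathbb P\big(|N(ta_0,\mathbb E\varphi^2)|>c\big).$$
Letting $t\to\infty$ completes the proof. ∎

### A.5 Proofs of Theorems 3 and 4

*Theorem 3 and Theorem 4(a).* Take $\nu=0,1,2$ in ranges I, II, III respectively. Fix $v$ with $v_1=1$ and $\zeta\in\mathcal D\cap\mathcal H_\nu$, and put $I=\mathbb E\ell_{v,\zeta}^2$.

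In range I, $c_\zeta=0$. Steps 1 and 2 of Proposition 3, with no correction term and coefficient $(\theta v,0)$, show that $R_{t/\sqrt n}$ itself lies in $\mathcal N_n(\eta)$ for large $n$. Put $r=0$ in this case.

In ranges II and III, take
$$r^2=\min(c_0s\log p/n,\ n^{-1/3}). \tag{A.8}$$
Then $\sqrt n\,r^{5/3}\to\infty$ in range II, and $\sqrt n\,r^2\to\infty$ in range III. Thus (A.5) holds for every fixed $t$.

In all three ranges, $(R_{t/\sqrt n}^{(r)})^{\otimes n}$ is therefore within $o(1)$ in total variation of a mixture of sampling laws from $\mathcal N_n(\eta)$ with $\beta_1^*=t/\sqrt n$. The noise level $r$ does not depend on $t$. Adding this noise and then applying a given procedure defines a randomized procedure for the family $R_\theta$.

Facts (F2) and (F1) now give the two claimed bounds with $I$ in place of $1/V_*$. By Lemma 1, $I$ can be chosen below any number greater than $1/V_*$. Both claims follow.

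*Theorem 4(b).* The level follows from Theorem 1. Condition on $I_1$ and $I_2$, on the events used in its proof. The rejection probability is then
$$G\Big(\varrho,\ \sqrt n|\beta_1^*|\big/\sqrt{\tau(1-\tau)\mathbb E\widehat g^2}\Big)+o(1).$$
On $\mathcal N_n(\eta)$, the denominator is at most $V_w^{1/2}+C\eta+o(1)$ in range I. In range II it equals $V_u^{1/2}+o(1)$, because $\Sigma$ and $J$ have their reference values. Together with part (a), this proves the claim.

*Theorem 4(c).* Choose $\epsilon>0$ with $V_u^{-1/2}<V_w^{-1/2}-2\epsilon$. By Lemma 1, there is a pair $(v',\zeta')$ with $v_1'=1$ and $\zeta'\in\mathcal D\cap\mathcal H_1$ whose score has $L^2$ norm at most $V_w^{-1/2}-2\epsilon$.

With $r$ as in (A.8), the sequence $n^{-1/2}r^{-5/3}$ is bounded. We can therefore fix $\omega\in(0,1)$ such that, for large $n$,
$$\omega\mu\,n^{-1/2}\sup|c_{\zeta'}|\,r^{-5/3}\le\kappa_0.$$
By Lemma 1 again, choose $(v'',\zeta'')$ with $v_1''=1$ and $\zeta''\in\mathcal D\cap\mathcal H_0$ whose score has norm at most $V_w^{-1/2}+\omega\epsilon$.

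Set $(v,\zeta)=\omega(v',\zeta')+(1-\omega)(v'',\zeta'')$. Then $v_1=1$, $\zeta\in\mathcal D\cap\mathcal H_1$ and $c_\zeta=\omega c_{\zeta'}$. So (A.5) holds for $t\in\{0,\pm\mu\}$. By the triangle inequality, the score of this pair has norm at most $V_w^{-1/2}-\omega\epsilon$. Proposition 3 and (F1) bound the power by
$$G\big(\varrho,\mu(V_w^{-1/2}-\omega\epsilon)\big)<G\big(\varrho,\mu/\sqrt{V_w}\big).\qquad∎$$
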